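\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,setspace,geometry}
\usepackage[sort]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}
\onehalfspacing

\title{The limits of batch size selection in MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurate the multivariate batch means estimator can be when its batch size is allowed to depend on the run. We assume a stationary chain that is polynomially ergodic of every order, finite moments of every order, a nonsingular asymptotic covariance matrix, and a nonzero first-order bias. At most finitely many small batch sizes are excluded. In fixed dimension $p\ge2$, with $d=p(p+1)/2$, the best batch size in hindsight has mean squared error asymptotic to a constant times $n^{-2(d+1)/(3d)}$, compared with $n^{-2/3}$ for the best deterministic batch size. We identify the constant and the limit law of the error, and give a rule computed from the run that attains both. For overlapping batch means with batch sizes $o(n)$, no rule improves on the order $n^{-2/3}$. The difference comes from a term in the covariance of two batch means estimators that depends on the greatest common divisor of their batch sizes.
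\end{abstract}

\section{Introduction}\label{sec:intro}

Error assessment in Markov chain Monte Carlo (MCMC) rests on the covariance matrix in a central limit theorem (CLT). Let $\{X_t\}$ be a Markov chain on a Borel subset $\mathsf X$ of a Euclidean space, with invariant distribution $F$. For $g:\mathsf X\to\mathbb R^p$, put $Y_t=g(X_t)$, $\theta=\int g\,dF$, and $R(k)=\Cov_F(Y_t,Y_{t+k})$. Under the conditions used below, the average $\bar Y$ of $Y_1,\dots,Y_n$ satisfies
\[
\sqrt n(\bar Y-\theta)\Rightarrow N_p(0,\Sigma),\qquad \Sigma=\sum_{k=-\infty}^{\infty}R(k)\,.
\]
Batch means (BM) and overlapping batch means (OBM) estimate $\Sigma$ from averages over stretches of $b$ consecutive draws, and their accuracy depends on the batch size $b$.

For deterministic $b$ the situation is well understood. The mean squared error (MSE) of either estimator is smallest when $b$ is of order $n^{1/3}$, and it is then of order $n^{-2/3}$ \citep{song1995,damerdji1995,flegal2010}. OBM has the same leading bias as BM and two thirds of its variance \citep{meketon1984}. \cite{liu2022} give multivariate MSE expansions and estimate the optimal batch size from a pilot run; see \cite{flegal2024} for a survey. In their discussion, \cite{liu2022} report better coverage when one run is used both to select $b$ and to estimate $\Sigma$, and they point out that their theory does not cover such random batch sizes. We ask how small the MSE can be made by any batch size rule, including a rule that knows $\Sigma$.

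Our results hold in fixed dimension under Assumption~\ref{ass:main}. It requires stationarity, polynomial ergodicity and moments of every order, a nonsingular $\Sigma$, and a nonzero first-order bias. Let $p\ge2$ and $d=p(p+1)/2$. First, we show that the smallest error of BM, over all batch sizes between a fixed $b_0$ and $n/2$, has mean square asymptotic to a constant times
\[
n^{-\frac23\left(1+\frac1d\right)}\,.
\]
This is $n^{-8/9}$ for $p=2$ and $n^{-7/9}$ for $p=3$. It is a lower bound for every rule on that range, and it holds for each chain separately. Second, a rule computed from the run in $O(n\log n)$ operations attains the bound, including its constant. Third, for OBM with batch sizes $o(n)$, even the best choice in hindsight has MSE of exact order $n^{-2/3}$. Thus the usual ranking of BM and OBM is reversed, by a power of $n$, when both are tuned as well as possible. To our knowledge, neither the improvement on $n^{-2/3}$ nor these lower bounds have appeared before.

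The gain comes from the extra third of the variance of BM. At batch sizes of order $n^{1/3}$, the scaled error of OBM follows a smooth random curve in the $d$-dimensional space of symmetric matrices, and this curve misses the origin. The scaled error of BM behaves like such a curve plus a noise term. The correlation of the noise at batch sizes $b$ and $c$ is at most $\gcd(b,c)^2/(bc)$, which is small for most pairs. One run therefore provides about $n^{1/3}$ scattered estimates in a region of diameter about $n^{-1/3}$, and the nearest to $\Sigma$ lies at a distance of about $n^{-1/3}n^{-1/(3d)}$.

Earlier work on random batch sizes takes the deterministic optimum as its target. \cite{andrews1991} gives conditions under which plug-in bandwidths do not affect the first-order error of spectral variance estimators. \cite{yeh2001} measure the sensitivity of batching estimators to an estimated batch size by a second derivative of the MSE, and \cite{nordman2014} study how accurately the optimal block length can be estimated. In density estimation, \cite{hall1987} study the best bandwidth in hindsight, and \cite{hazelton1998} uses the bandwidth to cancel the bias at a point. Our rule adapts the double kernel idea of \cite{devroye1989}, which is to tune an estimator by matching it to one of higher order. The Gaussian comparison in our proofs follows \cite{gotze1991} and \cite{fang2021}, with a derivative bound of the type found in \cite{anderson1998}. The quadratic forms in greatest common divisors that we meet are classical \citep{gal1949,lindqvist1998}, as are mixed limit laws for extremes of Gaussian variables with a common component \citep{mittal1975}.

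Section~\ref{sec:best} states the limit theorems for BM and OBM. Section~\ref{sec:rules} gives the rule that attains the BM bound and shows what pilot runs and plug-in rules can achieve. Section~\ref{sec:example} works through a vector auto-regressive example, and Section~\ref{sec:discussion} discusses the scope of the results. The appendices contain the proofs.

\section{Best possible batch sizes}\label{sec:best}

Write $\bar Y_l(b)=b^{-1}\sum_{t=1}^bY_{l+t}$. For $1\le b\le n/2$ and $a=\lfloor n/b\rfloor$, the BM and OBM estimators are
\begin{align*}
\dot\Sigma(b)&=\frac b{a-1}\sum_{l=0}^{a-1}\left(\bar Y_{lb}(b)-\bar Y_0(ab)\right)\left(\bar Y_{lb}(b)-\bar Y_0(ab)\right)^T,\\
\hat\Sigma(b)&=\frac bn\sum_{l=0}^{n-b}\left(\bar Y_l(b)-\bar Y\right)\left(\bar Y_l(b)-\bar Y\right)^T.
\end{align*}
Thus BM discards the last $n-ab$ draws. We use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. MSE means the expected squared Frobenius error, which is the sum of the element-wise MSEs. Let $P$ be the transition kernel and set
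\[
\beta(k)=\int\|P^k(x,\cdot)-F\|_{TV}\,F(dx),\qquad \Gamma=-\sum_{k=1}^\infty k\left[R(k)+R(k)^T\right].
\]

\begin{assumption}\label{ass:main}
The chain is stationary. For every $q>0$, $\E_F\|g\|^q<\infty$ and $\beta(k)=O(k^{-q})$. The matrix $\Sigma$ is positive definite and $\Gamma\ne0$.
\end{assumption}

The condition on $\beta$ holds for every geometrically ergodic chain. We need neither reversibility nor a density for $Y_t$. Under Assumption~\ref{ass:main}, for every $q$,
\begin{equation}\label{eq:bias}
\Sigma_b:=b\,\Var\left(\bar Y_0(b)\right)=\sum_k\left(1-|k|/b\right)_+R(k)=\Sigma+\Gamma/b+O(b^{-q})\,.
\end{equation}
So $\Sigma_b=\Sigma$ for at most finitely many $b$. We exclude these accidents by fixing $b_0$ such that $\Sigma_b\ne\Sigma$ for all $b\ge b_0$. There is then a constant $c_0>0$ with
\begin{equation}\label{eq:c0}
\|\Sigma_b-\Sigma\|\ge c_0/b\qquad\text{for all }b\ge b_0\,.
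\end{equation}
A \emph{search range} is a sequence of deterministic sets $\cR_n$ of integers in $[b_0,n/2]$ that, for each $0<\eta<T<\infty$, eventually contains every integer in $[\eta n^{1/3},Tn^{1/3}]$. The set of all integers in $[b_0,n/2]$ is the main example. Define
\[
\dot L_n=\min_{b\in\cR_n}\|\dot\Sigma(b)-\Sigma\|,\qquad \hat L_n=\min_{b\in\cR_n}\|\hat\Sigma(b)-\Sigma\|\,.
\]
On every run, these bound from below the error of every rule with values in $\cR_n$.

Let $\Sym$ be the Euclidean space of symmetric $p\times p$ matrices, let $d=p(p+1)/2$ be its dimension, and let $\omega_d$ be the volume of its unit ball. Define the positive definite operator $\cV$ on $\Sym$ by $\cV A=2\Sigma A\Sigma$, and let $\varphi_s$ be the density of $N(0,s\cV)$. For a Brownian motion $B$ in $\Sym$ with $B(1)\sim N(0,\cV)$, put
\[
G(t)=\frac{\sqrt2}{t}\int_0^tB(u)\,du,\qquad M(t)=\frac\Gamma t+G(t),\qquad t>0\,.
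\]
Then $\Cov(G(s),G(t))=K(s,t)\cV$, where for $s\le t$
\begin{equation}\label{eq:K}
K(s,t)=\int_{\mathbb R}(1-|u|/s)_+(1-|u|/t)_+\,du=s-\frac{s^2}{3t}\,.
\end{equation}

\subsection{Batch means}

For batch sizes $b\le c$ of order $n^{1/3}$, the leading term of $n\,\Cov(\dot\Sigma(b),\dot\Sigma(c))$ turns out to be
\[
\left(b-\frac{b^2}{3c}+\frac{\gcd(b,c)^2}{3c}\right)\cV\,.
\]
The first two terms are $K(b,c)$. The third is the noise described in Section~\ref{sec:intro}. The rate at which this noise brings the error close to zero is
\[
\Lambda=\int_0^\infty\varphi_{t/3}(M(t))\,dt\,.
\]
Clearly $\Lambda>0$. If $p\ge2$, then $\E\Lambda=\int_0^\infty\varphi_t(\Gamma/t)\,dt<\infty$, since $d\ge3$ and $\Gamma\ne0$. In that case let $\dot L$ be a positive random variable with
\[
\Pr(\dot L>x)=\E\exp\left(-\omega_d\Lambda x^d\right),\qquad x>0\,.
\]

\begin{theorem}\label{thm:bm}
Let Assumption~\ref{ass:main} hold and let $p\ge2$. For every search range,
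\[
n^{\frac13+\frac1{3d}}\,\dot L_n\Rightarrow\dot L\qquad\text{and}\qquad
n^{\frac23+\frac2{3d}}\,\E\dot L_n^2\to\E\dot L^2=\E\left[(\omega_d\Lambda)^{-2/d}\right]\int_0^\infty u^{2/d}e^{-u}\,du\,.
\]
The constant $\E\dot L^2$ is positive and finite. In particular, every random batch size $\hat b$ with values in $[b_0,n/2]$ satisfies
\[
\liminf_{n\to\infty}\,n^{\frac23+\frac2{3d}}\,\E\|\dot\Sigma(\hat b)-\Sigma\|^2\ge\E\dot L^2\,.
\]
\end{theorem}

\subsection{Overlapping batch means}

The covariance of OBM has no arithmetic term, and a rule can only choose a point on the curve $M$. Let $\hat L=\inf_{t>0}\|M(t)\|$.

\begin{theorem}\label{thm:obm}
Let Assumption~\ref{ass:main} hold and let $p\ge2$. Then $\hat L>0$ with probability one, and for every search range with $\max\cR_n=o(n)$,
\[
n^{1/3}\hat L_n\Rightarrow\hat L\qquad\text{and}\qquad n^{2/3}\,\E\hat L_n^2\to\E\hat L^2\in(0,\infty)\,.
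\]
\end{theorem}

The condition $\max\cR_n=o(n)$ is the usual requirement that $n/b\to\infty$. The best deterministic batch size for OBM has the constant $\inf_t\E\|M(t)\|^2$. So all that a random batch size can do for OBM is to exchange the infimum and the expectation.

\section{Data-driven batch sizes}\label{sec:rules}

\subsection{Matching a flat-top estimator}

Fix $0<\nu<1/9$ and let $m_n=\lceil n^\nu\rceil$. Consider the flat-top BM estimator \citep{politis1995,liu2018}
\[
\dot\Sigma_F=2\dot\Sigma(2m_n)-\dot\Sigma(m_n)\,.
\]
Let $\hat b$ be the smallest minimizer of
\begin{equation}\label{eq:rule}
b\mapsto\|\dot\Sigma(b)-\dot\Sigma_F\|
\end{equation}
over the integers in $[n^{1/4},n^{1/2}]$. Once the cumulative sums of the run are stored, $\dot\Sigma(b)$ costs $O(p^2n/b)$ operations. The whole search therefore costs $O(p^2n\log n)$.

\begin{theorem}\label{thm:rule}
Let Assumption~\ref{ass:main} hold. If $p\ge2$, then
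\[
n^{\frac13+\frac1{3d}}\|\dot\Sigma(\hat b)-\Sigma\|\Rightarrow\dot L\qquad\text{and}\qquad n^{\frac23+\frac2{3d}}\,\E\|\dot\Sigma(\hat b)-\Sigma\|^2\to\E\dot L^2\,.
\]
If $p=1$, then $\E(\dot\Sigma(\hat b)-\Sigma)^2=O(n^{\nu-1})$.
\end{theorem}

\subsection{Pilot runs and plug-in rules}

The next result shows that a large gain requires a large number of possible batch sizes.

\begin{theorem}\label{thm:list}
Let Assumption~\ref{ass:main} hold and let $p\ge2$. There is a constant $C$ with the following property. For each $0<x\le c_0/6$ and all large $n$, every deterministic set $\mathcal C$ of $k\le n^{1/3}$ integers in $[b_0,n/2]$ satisfies
\[
\Pr\left(\min_{b\in\mathcal C}\|\dot\Sigma(b)-\Sigma\|\le x\,n^{-1/3}k^{-1/d}\right)\le Cx^d\,.
\]
\end{theorem}

Taking $x$ small shows that a rule confined to $k$ candidates has MSE at least a constant times $n^{-2/3}k^{-2/d}$. By conditioning, the same is true when the candidates come from an independent pilot run. The case $k=1$ shows that no pilot run, however long, improves on the order $n^{-2/3}$. Nor does a rule based on the main run if it stays within $O_P(1)$ of $tn^{1/3}$ for some $t>0$. This covers plug-in rules whose estimated coefficient converges to $t$ at rate $n^{-1/3}$ or faster. Consistency of the coefficient alone, however, does not determine the order of the MSE.

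\begin{proposition}\label{prop:ratio}
Let Assumption~\ref{ass:main} hold, let $p\ge2$, and fix $t>0$. There is a deterministic sequence $\delta_n\to0$, which may depend on the chain, such that a minimizer $\tilde b$ of \eqref{eq:rule} over the integers in $[tn^{1/3},(t+\delta_n)n^{1/3}]$ satisfies $\E\|\dot\Sigma(\tilde b)-\Sigma\|^2=o(n^{-2/3})$.
\end{proposition}

\section{Vector auto-regressive example}\label{sec:example}

Let $Y_t=X_t=\rho X_{t-1}+\epsilon_t$ be stationary, where $0<\rho<1$ and the $\epsilon_t$ are independent $N_p(0,I_p)$ vectors with $p\ge2$. Put $s=(1-\rho)^{-2}$ and $\gamma=2\rho/(1-\rho^2)$. Summing the autocovariances gives
\[
\Sigma=sI_p,\qquad\Gamma=-\gamma sI_p,\qquad\Sigma_b-\Sigma=(1-\rho^b)\Gamma/b\,.
\]
Assumption~\ref{ass:main} holds, and we may take $b_0=1$.

Substitute $t=\gamma^{2/3}u$ in the definitions of $\Lambda$ and $\hat L$. By Brownian scaling, the laws of $\dot L/(s\gamma^{1/3-2/(3d)})$ and $\hat L/(s\gamma^{1/3})$ depend only on $p$. Theorems~\ref{thm:bm} and~\ref{thm:obm} then give
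\[
\E\dot L_n^2\big/\E\hat L_n^2\sim C_p\,(\gamma^2n)^{-2/(3d)}\,,
\]
where $0<C_p<\infty$ depends only on $p$. The deterministic optimal batch size $b_{opt}$ is proportional to $(\gamma^2n)^{1/3}$, so the ratio is proportional to $b_{opt}^{-2/d}$. The advantage of BM thus grows with the correlation and shrinks with the dimension. Table~\ref{tb:rates} lists the orders in the three dimensions used in the examples of \cite{liu2022}.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\hline
&$p=2$&$p=3$&$p=9$\\\hline
BM, best deterministic batch size&$n^{-2/3}$&$n^{-2/3}$&$n^{-2/3}$\\
OBM, best batch size in hindsight&$n^{-2/3}$&$n^{-2/3}$&$n^{-2/3}$\\
BM, best in hindsight or chosen by \eqref{eq:rule}&$n^{-8/9}$&$n^{-7/9}$&$n^{-92/135}$\\\hline
\end{tabular}
\caption{Exact orders of the MSE under Assumption~\ref{ass:main}.}\label{tb:rates}
\end{table}

\section{Discussion}\label{sec:discussion}

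Under Assumption~\ref{ass:main} and for $p\ge2$, the order $n^{-2/3}$ in \cite{liu2022} cannot be improved by batch size selection for OBM, or for BM tuned on an independent pilot run. For BM tuned on the main run, it can be improved by a factor of exact order $n^{2/(3d)}$.

These results describe the limits of batch size selection for the two standard estimators. They do not bound the error of other estimators. Indeed $\dot\Sigma_F$ has MSE $O(n^{\nu-1})$, which for $p\ge2$ is smaller than that of $\dot\Sigma(\hat b)$, although $\dot\Sigma_F$ need not be positive semidefinite. The purpose of \eqref{eq:rule} is to show that the lower bound is attained, and we make no claim about its finite sample performance or its effect on coverage. We have not treated nonstationary starts, growing dimension, the case $\Gamma=0$, or the weakest moment and mixing conditions under which the rates persist.

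\begin{appendix}
\section*{Appendix}

Assumption~\ref{ass:main} is in force throughout. We take $\theta=0$, index the chain by $\mathbb Z$, and write
\[
N=n^{1/3},\qquad t_b=b/N,\qquad S_I=\sum_{t\in I}Y_t\,.
\]
The notation $A=O_*(\alpha)$ means that $(\E\|A\|^q)^{1/q}\le C_q\alpha$ for every $q\ge1$, uniformly in $n$ and in the indices under discussion. A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$. Constants may depend on the chain and may change from line to line, and $n$ is always large.

\section{Proofs of Theorems~\ref{thm:bm}, \ref{thm:rule} and~\ref{thm:list}}\label{ap:main}

The proofs rest on two results, which are proved in Appendices~\ref{ap:window} and~\ref{ap:small}. The first concerns batch sizes of order $N$. For $0<\eta<T<\infty$ let
\[
\mu_n(\eta,T)=N\min_{\eta N\le b\le TN}\|\dot\Sigma(b)-\Sigma\|,\qquad\Lambda_{\eta,T}=\int_\eta^T\varphi_{t/3}(M(t))\,dt\,.
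\]

\begin{theorem}\label{thm:window}
\begin{enumerate}
\item[(a)] If $p\ge2$, then $\Pr(N^{1/d}\mu_n(\eta,T)>x)\to\E\exp(-\omega_d\Lambda_{\eta,T}x^d)$ for all $x>0$.
\item[(b)] For $p\ge1$ there is $T_0>1$ such that, for each $\epsilon>0$ and uniformly in $0<y\le1$,
\[
\Pr\left(\mu_n(1,T_0)>y\right)\le\frac C{Ny^d}+\frac{C_\epsilon N^{\epsilon}}{Ny}\,.
\]
\end{enumerate}
\end{theorem}

The second bounds the chance that a single batch size gives a very small error.

\begin{theorem}\label{thm:small}
If $p\ge2$, then uniformly in $b_0\le b\le n/2$ and $n^{-9/20}\le r\le c_0/(6N)$,
\[
\Pr\left(\|\dot\Sigma(b)-\Sigma\|\le r\right)\le C(rN)^d\min\left\{1,t_b^{-5/4}\right\}.
\]
\end{theorem}

We also use the bound $\dot\Sigma(b)-\Sigma_b=O_*(\sqrt{b/n})$, which follows from \eqref{eq:bmexp} below.

\begin{proof}[Proof of Theorem~\ref{thm:bm}]
Fix $x>0$ and put $r=xN^{-1-1/d}$. Since $d\ge3$, we have $r\ge xn^{-4/9}$, so Theorem~\ref{thm:small} applies, and $(rN)^d=x^d/N$. Summing over the batch sizes outside $[\eta N,TN]$, with $\eta<1<T$, gives
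\[
0\le\Pr\left(N^{1/d}\mu_n(\eta,T)>x\right)-\Pr(\dot L_n>r)\le Cx^d\left(\eta+T^{-1/4}\right).
\]
Let $n\to\infty$ and use Theorem~\ref{thm:window}(a). Then let $\eta\downarrow0$ and $T\uparrow\infty$. This proves convergence in distribution.

Write $\mu=\mu_n(1,T_0)$. Since $\mu=O_*(1)$ and $\Pr(\mu>1)\le CN^{\epsilon-1}$, H\"older's inequality gives $\E[\mu^2;\mu>1]\le CN^{2\epsilon-1}$. Integrating Theorem~\ref{thm:window}(b), we obtain for $0\le y_0\le1$ and any $p\ge1$
\begin{equation}\label{eq:ui}
\E(\mu^2-y_0^2)_+\le\frac CN\int_{y_0}^1y^{1-d}\,dy+CN^{2\epsilon-1}\,.
\end{equation}
For $d\ge3$, take $y_0=xN^{-1/d}$ and $\epsilon<1/6$. Then $\limsup_n\E(N^{2/d}\mu^2-x^2)_+\le Cx^{2-d}$, which tends to zero as $x\to\infty$. Since $N\dot L_n\le\mu$, the variables $N^{2+2/d}\dot L_n^2$ are uniformly integrable. Hence their means converge to $\E\dot L^2$, which is finite. Finally, $\dot L$ has the law of $(\mathcal E/(\omega_d\Lambda))^{1/d}$ with $\mathcal E$ standard exponential and independent of $\Lambda$. This gives the formula for $\E\dot L^2$, which is positive because $\Lambda<\infty$.
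\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
By \eqref{eq:bias}, $2\Sigma_{2m_n}-\Sigma_{m_n}-\Sigma$ is negligible. Hence $\dot\Sigma_F-\Sigma=O_*(n^{(\nu-1)/2})$. For the search range $[n^{1/4},n^{1/2}]$, the triangle inequality gives
\begin{equation}\label{eq:oracle}
\dot L_n\le\|\dot\Sigma(\hat b)-\Sigma\|\le\dot L_n+2\|\dot\Sigma_F-\Sigma\|\,.
\end{equation}
For $p\ge2$ the claims follow from Theorem~\ref{thm:bm}, because $(1-\nu)/2>4/9\ge1/3+1/(3d)$. For $p=1$, \eqref{eq:ui} with $y_0=0$ gives $\E\dot L_n^2\le CN^{2\epsilon-3}$, and we take $\epsilon=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Apply Theorem~\ref{thm:small} with $r=xN^{-1}k^{-1/d}\ge xn^{-4/9}$, and sum over $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
For fixed $\delta>0$, Theorem~\ref{thm:window}(a) shows that $\mu_n(t,t+\delta)\to0$ in probability. This variable is $O_*(1)$, so it also tends to zero in mean square. A diagonal argument gives $\delta_n\to0$ with $\E\mu_n(t,t+\delta_n)^2\to0$. Now argue as in \eqref{eq:oracle}.
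\end{proof}

\section{Preliminaries}\label{ap:prelim}

The coefficient $\beta(k)$ is the absolute regularity coefficient of the stationary chain \citep{bradley2005}. Besides the CLT, we use three standard consequences of Assumption~\ref{ass:main}.
\begin{enumerate}
\item[(P1)] If $k$ successive stretches of the chain are at least $m$ steps apart, their joint law is within $k\beta(m)$ in total variation of the product of their laws. Consequently the joint law of a stretch and of everything at least $m$ steps away from it is within $C\beta(m)$ of the product of the two laws.
\item[(P2)] $\|R(k)\|=O(|k|^{-q})$ for every $q$, and the fourth-order cumulants of $\{Y_t\}$ are absolutely summable over the three lags \citep{doukhan1994,andrews1991}.
\item[(P3)] Let $A_i$ be a centered function of $\{X_t:(i-2)m<t\le im\}$ and possibly of $\zeta_i$, where the $\zeta_i$ are independent of each other and of the chain. If $A_i=O_*(\alpha)$, then $\max_{j\le k}\|\sum_{i=1}^jA_i\|=O_*(\alpha\sqrt k)$, uniformly in $m\ge1$. This is Rosenthal's inequality for mixing sequences \citep[Section 1.4]{doukhan1994}, combined with the maximal inequality of \cite{serfling1970}.
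\end{enumerate}

Let $\mathcal P_b$ be the set of the $a$ batches used by $\dot\Sigma(b)$. Let $U_1,\dots,U_a$ be the vectors $b^{-1/2}S_I$ for $I\in\mathcal P_b$, let $\bar U$ be their average, and let $Q_b=a^{-1}\sum_l(U_lU_l^T-\Sigma_b)$. By (P3), $U_l=O_*(1)$, and both $\bar U$ and $Q_b$ are $O_*(\sqrt{b/n})$. Therefore
\begin{equation}\label{eq:bmexp}
\dot\Sigma(b)=\frac a{a-1}\left(\Sigma_b+Q_b-\bar U\bar U^T\right)=\Sigma_b+Q_b+O_*(b/n)\,.
\end{equation}

\begin{lemma}\label{lem:cov}
Let $\mathcal I$ and $\mathcal J$ be families of intervals in $\{1,\dots,n\}$ that cover each point at most $\alpha$ and $\alpha'$ times, respectively. Then
\[
\Cov\Big(\sum_{I\in\mathcal I}S_IS_I^T,\sum_{J\in\mathcal J}S_JS_J^T\Big)=\sum_{I,J}|I\cap J|^2\,\cV+O(\alpha\alpha'n)\,.
\]
\end{lemma}

\begin{proof}
Let $C_{IJ}=\E S_IS_J^T$. For $A,A'\in\Sym$ of norm one, $\Cov(S_I^TAS_I,S_J^TA'S_J)$ equals $2\,\tr(AC_{IJ}A'C_{IJ}^T)$ plus a sum of fourth-order cumulants. By (P2), the cumulants contribute $O(\alpha\alpha'n)$ in total. The number of $t\in I$ with $t+k\in J$ differs from $|I\cap J|$ by at most $|k|$, so $C_{IJ}=|I\cap J|\Sigma+O(1)$. Replacing $C_{IJ}$ by $|I\cap J|\Sigma$ thus changes the trace by $O(\|C_{IJ}\|+|I\cap J|)$. These errors sum to at most $C\alpha\alpha'(n+\sum_{s,t=1}^n\|R(t-s)\|)=O(\alpha\alpha'n)$.
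\end{proof}

\begin{lemma}\label{lem:compare}
Let $k\ge2$ and $m\ge c_1\sqrt k$ be integers, and let $\cB$ be a set of at most $k$ indices. For $b\in\cB$ let $W_b=\sum_{i=1}^kV_{ib}$, where $V_{ib}=O_*(k^{-1/2})$ is a centered $\Sym$-valued function of $\{X_t:(i-2)m<t\le im\}$. Let $Z=(Z_b)$ be centered Gaussian with $\Cov(Z)\succeq\lambda I$, and suppose all entries of $\Cov(W)-\Cov(Z)$ are $O(k^{-1/2})$. For deterministic $z_b\in\Sym$ and $\widetilde W_b=W_b+O_*(k^{-1/2})$, put
\[
\mu=\min_{b\in\cB}\|z_b+\widetilde W_b\|,\qquad\mu^*=\min_{b\in\cB}\|z_b+Z_b\|\,.
\]
Then for $\epsilon>0$, $y\ge0$ and $0<\delta\le1$,
\[
\Pr(\mu\le y)\le\Pr(\mu^*\le y+\delta)+Ck^{\epsilon-1/2}/\delta\,,
\]
and the same holds with $\mu$ and $\mu^*$ interchanged. Here $C$ depends only on the chain, the positive numbers $\epsilon$, $c_1$ and $\lambda$, and the constants implicit in the hypotheses.
\end{lemma}

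\begin{proof}
We may assume $\lambda\le1$ and $\delta\ge k^{\epsilon-1/2}$. Fix orthonormal coordinates on $\Sym$. For a function $f$ on $\Sym^{\cB}$, let $|f|_j$ be the supremum over $z$ of the sum of the absolute values of all its $j$th-order partial derivatives at $z$. Let $\zeta=(\zeta_b)$ be standard normal, and take $\zeta$, $Z$ and the chain to be independent. Let $A_b$ be the closed ball of radius $y+\delta/2$ about $-z_b$.

\emph{Step 1: derivatives.} For $s>0$ put $\psi_b=\Pr(w_b+s\zeta_b\in A_b)$, a function of $w_b\in\Sym$, and let $f(w)=\prod_b(1-\psi_b)$. For $1\le j\le3$, a $j$th-order partial derivative of $\psi_b$ has the form $s^{-j}\E[\mathcal H(\zeta_b);w_b+s\zeta_b\in A_b]$, where $\mathcal H$ is a Hermite polynomial of degree $j$. Splitting according to whether $\|\zeta_b\|\le C\sqrt{\log k}$ bounds its absolute value by $C(\sqrt{\log k}/s)^j(\psi_b+1/k)$. Each $j$th-order partial derivative of $f$ differentiates a set $\mathcal A\subseteq\cB$ of factors, and each set arises at most $(3d)^3$ times. Moreover,
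\[
\sum_{\mathcal A\subseteq\cB}\ \prod_{b\in\mathcal A}(\psi_b+1/k)\prod_{b\notin\mathcal A}(1-\psi_b)=(1+1/k)^{|\cB|}\le e\,.
\]
It follows that
\begin{equation}\label{eq:deriv}
|f|_j\le C\big(\sqrt{\log k}/s\big)^j,\qquad j=1,2,3\,.
\end{equation}

\emph{Step 2: interpolation.} Put $\sigma=\delta k^{-\epsilon/2}\ge k^{-1/2}$. For $0\le u\le1$ define
\[
f_u(w)=\Pr\left(w_b+\sqrt{1-u}\,Z_b+\sigma\zeta_b\notin A_b\text{ for all }b\right),\qquad\Psi(u)=\E f_u(\sqrt u\,W)\,.
\]
The vector $Z$ is the sum of an $N(0,\lambda I)$ vector and an independent Gaussian vector. So $f_u$ is an average of translates of $f$, and it satisfies \eqref{eq:deriv} with $s^2=s_u^2=\sigma^2+\lambda(1-u)$. The heat equation gives
\begin{equation}\label{eq:psi}
2\Psi'(u)=u^{-1/2}\,\E\,\nabla f_u(\sqrt u\,W)[W]-\left\langle\Cov(Z),\E\nabla^2f_u(\sqrt u\,W)\right\rangle.
\end{equation}

Let $V_i=(V_{ib})_b$, $V_i'=\sum_{|j-i|\le2}V_j$ and $V_i''=\sum_{|j-i|\le4}V_j$. These vectors have at most $dk$ coordinates, so their maximum norms are $O_*(k^{\epsilon/8-1/2})$. Taylor's theorem gives
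\begin{align*}
u^{-1/2}\,\E\,\nabla f_u(\sqrt u\,W)[V_i]={}&u^{-1/2}\,\E\,\nabla f_u\big(\sqrt u(W-V_i')\big)[V_i]\\
&+\E\,\nabla^2f_u\big(\sqrt u(W-V_i'')\big)[V_i,V_i']+O\big(|f_u|_3\,k^{3\epsilon/8-3/2}\big)\,.
\end{align*}
The times involved in $V_i$ are at least $m$ steps from those in $W-V_i'$. The same is true of $(V_i,V_i')$ and $W-V_i''$. By (P1) and the Cauchy--Schwarz inequality, treating these pairs as independent changes each expectation by at most $\beta(m)^{1/2}$ times a fixed power of $k$, which is $O(k^{-q})$ for every $q$. The first expectation on the right then vanishes. The second becomes $\langle\E(V_i\otimes V_i'),\E\nabla^2f_u(\sqrt u(W-V_i''))\rangle$, and replacing $W-V_i''$ by $W$ there costs another $O(|f_u|_3k^{3\epsilon/8-3/2})$. By (P1) again, $\sum_i\E(V_i\otimes V_i')=\Cov(W)+O(k^{-q})$ in each entry. Summing over $i$ and using \eqref{eq:psi},
\[
|\Psi'(u)|\le C\left(k^{3\epsilon/8-1/2}|f_u|_3+k^{-1/2}|f_u|_2+u^{-1/2}k^{-1}\right).
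\]
Since $s_u\le\sqrt2$ and $\int_0^1s_u^{-3}\,du\le2/(\lambda\sigma)$, we conclude that
\[
|\Psi(1)-\Psi(0)|\le Ck^{\epsilon/2-1/2}/\sigma=Ck^{\epsilon-1/2}/\delta\,.
\]

\emph{Step 3: removing the smoothing.} By Markov's inequality, $\max_b(\sigma\|\zeta_b\|+\|\widetilde W_b-W_b\|)\le\delta/2$ except with probability $O(1/k)$. Hence $\Pr(\mu\le y)\le1-\Psi(1)+O(1/k)$ and $1-\Psi(0)\le\Pr(\mu^*\le y+\delta)+O(1/k)$. This proves the stated inequality. The other follows by exchanging the roles of $\Psi(0)$ and $\Psi(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:window}}\label{ap:window}

Let $\cB$ be the set of integers in $[\eta N,TN]$. Unless stated otherwise, constants in this appendix may depend on $\eta$ and $T$. For $b,c\in\cB$ define
\[
W_b=N^{-2}\sum_{I\in\mathcal P_b}\left(S_IS_I^T-\E S_IS_I^T\right),\qquad D_{bc}=\frac{\gcd(b,c)^2}{bc},\qquad H_{bc}=\frac{\min(t_b,t_c)}3D_{bc}\,.
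\]
Since $W_b=N(ab/n)Q_b$, \eqref{eq:bias} and \eqref{eq:bmexp} give
\begin{equation}\label{eq:scaled}
N\big(\dot\Sigma(b)-\Sigma\big)=\Gamma/t_b+W_b+O_*(1/N)\,.
\end{equation}

\begin{lemma}\label{lem:gcd}
Uniformly in $b,c\in\cB$,
\[
\Cov(W_b,W_c)=\left(K(t_b,t_c)+H_{bc}\right)\cV+O(1/N)\,.
\]
The smallest eigenvalue of $H$ is bounded away from zero, and $\sum_{b,c\in\cB}D_{bc}=O(N)$.
\end{lemma}

\begin{proof}
Let $b\le c$ and $e=\gcd(b,c)$. The two partitions repeat with period $\tau=bc/e$. The multiples of $c$ strictly inside one period have residues $e,2e,\dots,b-e$ modulo $b$, each occurring once. Each of them cuts a batch of length $b$, and no such batch is cut twice because $c\ge b$. A cut at offset $v$ replaces $b^2$ by $v^2+(b-v)^2=b^2-2v(b-v)$. So one period contributes
\[
\tau b-2\sum_{j=1}^{b/e-1}je(b-je)=\tau b-\frac{b(b^2-e^2)}{3e}=\tau\left(b-\frac{b^2}{3c}+\frac{e^2}{3c}\right)
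\]
to $\sum_{I\in\mathcal P_b,J\in\mathcal P_c}|I\cap J|^2$. The last incomplete period contributes $O(\tau b)=O(n)$. The whole sum is therefore $nN(K(t_b,t_c)+H_{bc})+O(n)$, and Lemma~\ref{lem:cov} gives the covariance.

Let $J_2$ be Jordan's totient function, so that $\sum_{e\mid j}J_2(e)=j^2$ and $J_2(e)\ge6e^2/\pi^2$. For a real sequence $x$ supported on $\cB$, put $y_e=\sum_{j\ge1}x_{je}/j$ for $e\ge1$. Then
\[
x^TDx=\sum_{e\ge1}\frac{J_2(e)}{e^2}\,y_e^2\ge\frac6{\pi^2}\|y\|^2\,.
\]
Since $y_e=0$ for $e>TN$, M\"obius inversion gives $|x_b|\le\sum_{j\le T/\eta}|y_{jb}|/j$ for $b\in\cB$. Thus $\|x\|\le(1+\log(T/\eta))\|y\|$, and $D\succeq\lambda_0I$ for some $\lambda_0>0$ that does not depend on $n$. The matrix $(\min(t_b,t_c))$ is positive semidefinite. Applying the Schur product theorem to it and $D-\lambda_0I$ gives $H\succeq(\eta\lambda_0/3)I$.

Finally, grouping pairs by their greatest common divisor gives
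\[
\sum_{b,c\in\cB}D_{bc}\le\sum_{e\le TN}\Big(\sum_{j\le TN/e}\frac1j\Big)^2\le\sum_{e\le TN}\left(1+\log\frac{TN}e\right)^2=O(N)\,.\qedhere
\]
\end{proof}

Let $(\xi_b)_{b\in\cB}$ be centered Gaussian and independent of $G$, with $\Cov(\xi_b,\xi_c)=H_{bc}\cV$. Put
\[
\mu_n^*=\min_{b\in\cB}\|M(t_b)+\xi_b\|,\qquad\mathcal N(y)=\#\{b\in\cB:\|M(t_b)+\xi_b\|\le y\}\,.
\]
We apply Lemma~\ref{lem:compare} with $Z_b=G(t_b)+\xi_b$, $z_b=\Gamma/t_b$, $m=\lceil TN\rceil$ and $k=\lceil n/m\rceil\asymp N^2$. Let $V_{ib}$ collect the terms of $W_b$ whose batch ends in $((i-1)m,im]$. There are $O(1)$ such terms and each is $O_*(1/N)$. The remaining hypotheses follow from \eqref{eq:scaled} and Lemma~\ref{lem:gcd}. Hence, for $\epsilon>0$, $y\ge0$ and $0<\delta\le1$,
\begin{equation}\label{eq:transfer}
\Pr\left(\mu_n(\eta,T)>y+\delta\right)\le\Pr(\mu_n^*>y)+C_\epsilon N^{\epsilon-1}/\delta\,,
\end{equation}
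and likewise with $\mu_n(\eta,T)$ and $\mu_n^*$ interchanged.

\begin{proof}[Proof of Theorem~\ref{thm:window}(a)]
Condition on $G$, whose paths are continuous, and let $y=xN^{-1/d}$. The $j$th factorial moment of $\mathcal N(y)$ is the sum, over ordered tuples of distinct $b_1,\dots,b_j\in\cB$, of the probability that each $\xi_{b_i}$ lies within $y$ of $-M(t_{b_i})$. By Lemma~\ref{lem:gcd}, the joint density of $(\xi_{b_1},\dots,\xi_{b_j})$ is bounded by a constant $C_j$. Every term is therefore $O(N^{-j})$.

The number of tuples in which some pair has greatest common divisor above $\sqrt N$ is at most $C_jN^{j-2}\sum_{e>\sqrt N}(TN/e)^2=O(N^{j-1/2})$. These tuples contribute $o(1)$. In every other tuple, the off-diagonal entries of $H$ are $O(1/N)$. Uniformly over those tuples, the probability is
\[
\left(\frac{\omega_dx^d}N\right)^j\left(\prod_{i=1}^j\varphi_{t_{b_i}/3}\big(M(t_{b_i})\big)+o(1)\right).
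\]
By convergence of Riemann sums, the $j$th factorial moment tends to $(\omega_d\Lambda_{\eta,T}x^d)^j$ for every $j$. So, given $G$, $\mathcal N(y)$ converges to a Poisson variable with mean $\omega_d\Lambda_{\eta,T}x^d$. Bounded convergence yields
\[
\Pr(N^{1/d}\mu_n^*>x)\to\E\exp(-\omega_d\Lambda_{\eta,T}x^d)\,.
\]
The limit is continuous in $x$. Now use \eqref{eq:transfer} and its counterpart with $\epsilon=1/4$ and $\delta=N^{-1/2}$, which is $o(N^{-1/d})$ because $d\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}(b)]
Take $\eta=1$ and $0<y\le1$. After multiplication by $(H_{bb}\cV)^{-1/2}$ and $(H_{cc}\cV)^{-1/2}$, the vectors $\xi_b$ and $\xi_c$ are standard normal with cross-covariance $\rho I$, where $0\le\rho\le D_{bc}$. Any two square integrable functions of such vectors have correlation at most $\rho$. This is the inequality of \cite{gebelein1941}, which follows in any dimension from the Hermite expansion. Given $G$, each event counted by $\mathcal N(y)$ has probability at most $Cy^d$. So Lemma~\ref{lem:gcd} gives
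\[
\Var(\mathcal N(y)\mid G)\le Cy^d\sum_{b,c}D_{bc}\le CNy^d\,.
\]

Let $\kappa=3/\lambda_{\min}(\cV)$, which does not depend on $T$. From the form of $\varphi_{t_b/3}$, the event with index $b$ has conditional probability at least $C^{-1}y^d\exp(-\kappa\|G(t_b)\|^2/t_b)$. Put
\[
w_b=\frac{1/b}{\sum_{c\in\cB}1/c}\le\frac CN,\qquad J=\sum_{b\in\cB}w_b\frac{\|G(t_b)\|^2}{t_b}\,.
\]
Jensen's inequality gives $\E(\mathcal N(y)\mid G)\ge C^{-1}Ny^de^{-\kappa J}$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pr(\mu_n^*>y)=\Pr(\mathcal N(y)=0)\le\frac C{Ny^d}\,\E e^{2\kappa J}\,.
\end{equation}

The variable $J$ is the squared norm of a centered Gaussian vector. The eigenvalues $\lambda_i$ of its covariance sum to $\E J=\frac23\tr\,\cV$. Since $0\le K(s,t)\le\min(s,t)$, the row sum bound for the spectral radius gives, for large $n$,
\[
\max_i\lambda_i\le\lambda_{\max}(\cV)\max_b\sum_cw_c\sqrt{\frac{\min(b,c)}{\max(b,c)}}\le\frac{4\lambda_{\max}(\cV)}{\sum_{c\in\cB}1/c}\le\frac{8\lambda_{\max}(\cV)}{\log T}\,.
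\]
Choose $T=T_0$ so that the last expression is at most $1/(8\kappa)$. Then
\[
\E e^{2\kappa J}=\prod_i(1-4\kappa\lambda_i)^{-1/2}\le e^{4\kappa\E J}\le C\,.
\]
Combine \eqref{eq:cheb} at $y/2$ with \eqref{eq:transfer} at $\delta=y/2$ to finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:small}}\label{ap:small}

The asserted bound is at least a fixed negative power of $n$, so negligible probabilities can be ignored. Suppose first that $b<n^{1/4}$. By \eqref{eq:c0}, the event in question forces $\|\dot\Sigma(b)-\Sigma_b\|\ge c_0n^{-1/4}/2$. This has negligible probability because $\dot\Sigma(b)-\Sigma_b=O_*(n^{-3/8})$.

From now on let $b\ge n^{1/4}$ and $\ell=\lceil n^{1/(100p)}\rceil$. Let $I_l'$ be the $l$th batch without its last $\ell$ points, and put
\[
\widetilde U_l=b^{-1/2}\left(S_{I_l'}+\ell\zeta_l\right),
\]
where the $\zeta_l$ are $N_p(0,I_p)$ vectors, independent of each other and of the chain.

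\begin{lemma}\label{lem:density}
The density of $\widetilde U_l$ is bounded by a constant, uniformly in $n^{1/4}\le b\le n/2$.
\end{lemma}

\begin{proof}
Let $m=b-\ell$. By Fourier inversion it suffices to show that
\begin{equation}\label{eq:fourier}
\int_{\mathbb R^p}\left|\E e^{iv^TS_{(0,m]}}\right|e^{-\ell^2\|v\|^2/2}\,dv\le Cb^{-p/2}\,.
\end{equation}
The region $\|v\|>\ell^{-1/2}$ contributes a negligible amount. For $0<\|v\|\le\ell^{-1/2}$, let $j=\lceil\|v\|^{-2}\rceil\ge\ell$ and
\[
\chi(X_0,X_j)=\E\left[e^{iv^TS_{(0,j]}}\,\middle|\,X_0,X_j\right].
\]
Deleting $\lceil\sqrt j\rceil$ terms at each end of the sum changes the exponential by $O(j^{-1/4})$ in $L^1$. By (P1), the remaining sum is within $o(1)$ in total variation of being independent of $(X_0,X_j)$. Since $1\le j\|v\|^2\le2$, the CLT now gives, uniformly in $v$,
\[
\E|\chi(X_0,X_j)|\le\left|\E e^{iv^TS_{(0,j]}}\right|+o(1)\le e^{-\lambda_{\min}(\Sigma)/2}+o(1)\le\rho
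\]
for a constant $\rho<1$. Given $X_0,X_j,X_{2j},\dots$, the stretches between these times are independent. Keeping every second stretch and using (P1),
\[
\left|\E e^{iv^TS_{(0,m]}}\right|\le\E\prod_{0\le h<\lfloor m/(2j)\rfloor}\left|\chi(X_{2hj},X_{(2h+1)j})\right|\le\rho^{m\|v\|^2/4-1}+n\beta(\ell)\,.
\]
The last term is negligible, and integrating the other gives \eqref{eq:fourier}.
\end{proof}

\begin{lemma}\label{lem:wishart}
Let $u_1,\dots,u_k$ be independent vectors in $\mathbb R^p$ with densities bounded by $C_0$. The following hold, with $C$ depending only on $C_0$ and $p$.
\begin{enumerate}
\item[(a)] If $k\ge p+1$, the density of $\sum u_iu_i^T$ is at most $Ck^{-d/2}$.
\item[(b)] If $k\ge p+2$, the joint density of $\sum u_i$ and $A=\sum(u_i-\bar u)(u_i-\bar u)^T$ is at most $Ck^{-(p+d)/2}$. If $k=p+1$, it is at most $C(\det A)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
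We use two known facts. First, for $j\ge p$, the map $(u_1,\dots,u_j)\mapsto\sum u_iu_i^T$ sends Lebesgue measure to a constant times $(\det A)^{(j-p-1)/2}\,dA$ on the positive definite cone \citep[Theorem 2.1.14]{muirhead1982}. Second, a sum of $j$ independent vectors in $\mathbb R^m$ with densities bounded by $C_1$ has density at most $C_1(e/j)^{m/2}$ \citep{bobkov2014}.

By the first fact, a sum of $p+1$ terms $u_iu_i^T$ has a bounded density. Grouping the terms and applying the second fact proves (a). Leftover terms are independent of the rest and cannot increase the maximum of the density.

For (b), an orthogonal change of variables writes $\sum u_i=\sqrt k\,v_k$ and $A=\sum_{i<k}v_iv_i^T$. The first fact with $j=k-1$ gives the claim for $k=p+1$ and $k=p+2$. The map $(s,A)\mapsto(s,A+ss^T/k)$ preserves volume, so $(\sum u_i,A)$ and $(\sum u_i,\sum u_iu_i^T)$ have the same maximal density. The latter pair is a sum of independent terms, and grouping them in sets of $p+2$ proves the general case.
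\end{proof}

Let $\widetilde\Sigma$ be the sample covariance matrix of $\widetilde U_1,\dots,\widetilde U_a$, with divisor $a-1$. Define
\[
\Delta=\E\widetilde U_1\widetilde U_1^T-\Sigma_b=O(\ell^2/b),\qquad\widetilde Q=\frac1a\sum_l\left(\widetilde U_l\widetilde U_l^T-\Sigma_b-\Delta\right).
\]
Since $\widetilde U_l-U_l=O_*(\ell/\sqrt b)$, (P3) gives $\widetilde Q-Q_b=O_*(\ell/\sqrt n)$, and the two sample means also differ by $O_*(\ell/\sqrt n)$. Applying the first identity in \eqref{eq:bmexp} to both sample covariances gives
\[
\widetilde\Sigma-\dot\Sigma(b)-\Delta=O_*(\ell/\sqrt n)=O_*(n^{-0.49})\,.
\]
This difference exceeds $r\ge n^{-0.45}$ in norm with negligible probability. By (P1), we may also treat the $\widetilde U_l$ as independent, at the negligible cost $a\beta(\ell)$. It remains to bound
\[
\pi_b=\Pr\left(\|\widetilde\Sigma-\Sigma-\Delta\|\le2r\right)
\]
for independent $\widetilde U_l$. Note that $(r\sqrt a)^d\le(rN)^dt_b^{-d/2}$ and $d/2\ge3/2$.

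\emph{The case $b\le n^{1/2}$.} Here $\widetilde\Sigma=\Sigma_b+\Delta+\widetilde Q+O_*(n^{-1/2})$. Up to a negligible term, $\pi_b$ is therefore at most $\Pr(\|\widetilde Q+\Sigma_b-\Sigma\|\le3r)$. Split the sum defining $\widetilde Q$ into two independent halves. By Lemmas~\ref{lem:density} and~\ref{lem:wishart}(a), each half has density at most $Ca^{d/2}$. The probability is thus at most $C(r\sqrt a)^d$, which suffices if $b\ge N$.

If $b<N$, then $\|\Sigma_b-\Sigma\|\ge c_0/b\ge6r$, so one of the halves must have norm at least $c_0/(4b)$. Each half is $O_*(a^{-1/2})$, so this has probability at most $C(b/\sqrt a)^d\le Ct_b^{3d/2}$. Condition on that half and use the density bound for the other. The result is at most $Ct_b^{3d/2}(r\sqrt a)^d\le C(rN)^d$.

\emph{The case $b>n^{1/2}$.} Since $r$ and $\Delta$ tend to zero, every matrix within $2r$ of $\Sigma+\Delta$ has smallest eigenvalue at least $\lambda_{\min}(\Sigma)/2$. If $a\le p$, then $\widetilde\Sigma$ is singular and $\pi_b=0$. Let $a\ge p+1$. We have $\|\sum\widetilde U_l\|\le\ell\sqrt a$ except with negligible probability. Together with the event defining $\pi_b$, this confines $(\sum\widetilde U_l,(a-1)\widetilde\Sigma)$ to a set of volume at most $C(\ell\sqrt a)^p(ar)^d$. By Lemma~\ref{lem:wishart}(b), the density on that set is at most $Ca^{-(p+d)/2}$. So, up to a negligible term,
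\[
\pi_b\le C\ell^p(r\sqrt a)^d\le C(rN)^d\,\ell^p\,t_b^{-3/2}\,.
\]
Finally, $t_b>n^{1/6}$ implies $\ell^p\le Cn^{1/100}\le Ct_b^{1/4}$. \qed

\section{Proof of Theorem~\ref{thm:obm}}\label{ap:obm}

Let $\bar b=\max\cR_n$ and $U_{l,b}=b^{-1/2}S_{(l,l+b]}$, and put
\[
\hat Q_b=\frac1n\sum_{l=0}^{n-b}\left(U_{l,b}U_{l,b}^T-\Sigma_b\right),\qquad E_b=\Sigma_b-\Sigma+\hat Q_b\,.
\]
We work on ranges $h\le b\le2h$ with $1/2\le h\le\bar b$.

\emph{Step 1: uniform bounds.} Both $\bar Y$ and $n^{-1}\sum_l\bar Y_l(b)$ have norm at most $2n^{-1}\max_{j\le n}\|S_{(0,j]}\|$, which is $O_*(n^{-1/2})$ by (P3). Expanding the definition of $\hat\Sigma(b)$ therefore gives
\begin{equation}\label{eq:obmrem}
\max_{h\le b\le2h}\|\hat\Sigma(b)-\Sigma-E_b\|=O_*(h/n)\,.
\end{equation}
For $h\le b\le c\le2h$, we have $U_{l,b}-U_{l,c}=O_*(\sqrt{(c-b)/h})$. Group the indices $l$ in blocks of length $\lceil2h\rceil$ and apply (P3). The $c-b$ unmatched terms contribute $O_*((c-b)/n)$, and we obtain
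\[
\sqrt{n/h}\,\hat Q_b=O_*(1),\qquad\sqrt{n/h}\,(\hat Q_b-\hat Q_c)=O_*\big(\sqrt{(c-b)/h}\big)\,.
\]
Apply Kolmogorov's continuity theorem to the linear interpolation in $b/h$. It gives $A_h=O_*(1)$ such that, for all $b,c\in[h,2h]$,
\begin{equation}\label{eq:holder}
\sqrt{n/h}\,\|\hat Q_b\|\le A_h,\qquad\sqrt{n/h}\,\|\hat Q_b-\hat Q_c\|\le A_h\left(|b-c|/h\right)^{2/5}.
\end{equation}
By \eqref{eq:bias}, $\|\Sigma_b-\Sigma_c\|\le C|b-c|/h^2$. So when $h\ge\eta N$, the second bound also holds for $E_b-E_c$, after a constant depending on $\eta$ is added to $A_h$.

Away from the ends of the run, two times $s$ and $t$ lie together in $(b-|s-t|)_+$ intervals of length $b$. Lemma~\ref{lem:cov} and \eqref{eq:K} thus give, for $b\le c$,
\begin{equation}\label{eq:obmcov}
n\,\Cov(\hat Q_b,\hat Q_c)=K(b,c)\cV+O(1+c^2/n)\,.
\end{equation}

\emph{Step 2: small batch sizes.} Fix $x>0$ and $0<\eta\le c_0/(4x)$, and let $h\le\eta N$. Suppose some $b\ge b_0$ in $[h,2h]$ has $\|\hat\Sigma(b)-\Sigma\|\le x/N$. By \eqref{eq:c0}, $\|\hat\Sigma(b)-\Sigma_b\|\ge c_0/(4h)$. By \eqref{eq:obmrem}, \eqref{eq:holder} and Markov's inequality, such a $b$ exists with probability at most $Ch^3/n$. Summing over $h=2^{-j}\eta N$ gives
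\begin{equation}\label{eq:obmsmall}
\Pr\Big(\min_{b_0\le b\le\eta N}\|\hat\Sigma(b)-\Sigma\|\le x/N\Big)\le C\eta^3\,,
\end{equation}
where $C$ does not depend on $\eta$ or $x$.

\emph{Step 3: large batch sizes.} Fix $\eta>0$ and let $h\ge\eta N$. For $b\in[h,2h]$, apply Lemma~\ref{lem:compare} to the single matrix $\sqrt{n/b}\,\hat Q_b$, with $m=b$, $k=\lceil n/b\rceil$, $Z\sim N(0,\frac23\cV)$ and $\epsilon=1/6$. As before, the terms are grouped by the endpoint of their interval. By \eqref{eq:obmcov}, the covariance error is $O(1/b+b/n)=O(k^{-1/2})$. Since $d\ge3$, for $(h/n)^{1/12}\le y\le1$ we obtain
\begin{equation}\label{eq:obmball}
\Pr\left(\sqrt{n/h}\,\|E_b\|\le3y\right)\le C_\eta\left(y^d+(h/n)^{1/3}/y\right)\le C_\eta y^3\,.
\end{equation}

Choose $O(y^{-11/4})$ integers in $[h,2h]$ so that every integer in that range is within $hy^{11/4}$ of one of them. Except with probability $O(y)$, we have $A_hy^{11/10}\le y$, and $\sqrt{n/h}$ times the left side of \eqref{eq:obmrem} is at most $y$. A union bound with \eqref{eq:holder} and \eqref{eq:obmball} now gives
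\[
\Pr\Big(\min_{h\le b\le2h}\sqrt{n/h}\,\|\hat\Sigma(b)-\Sigma\|\le y\Big)\le C_\eta y^{1/4}\,.
\]
This is trivial for $y>1$. Take $y=x\sqrt{N/h}+(h/n)^{1/12}$ and sum over $h=2^jTN\le\bar b$. For every $T\ge\eta$ and $x>0$,
\begin{equation}\label{eq:obmlarge}
\Pr\Big(\min_{TN\le b\le\bar b}\|\hat\Sigma(b)-\Sigma\|\le x/N\Big)\le C_\eta\left(x^{1/4}T^{-1/8}+(\bar b/n)^{1/48}\right).
\end{equation}

\emph{Step 4: the limit.} For distinct $s_1,\dots,s_j>0$, the matrix $(K(s_i,s_{i'}))$ is nonsingular, because the functions $u\mapsto(1-|u|/s_i)_+$ are linearly independent. So Lemma~\ref{lem:compare}, with \eqref{eq:bias}, \eqref{eq:obmrem} and \eqref{eq:obmcov}, gives
\[
N\min_i\|\hat\Sigma(\lceil s_iN\rceil)-\Sigma\|\Rightarrow\min_i\|M(s_i)\|\,.
\]
By \eqref{eq:obmrem}, \eqref{eq:holder} and the continuity of $M$, refining the grid yields
\[
N\min_{\eta N\le b\le TN}\|\hat\Sigma(b)-\Sigma\|\Rightarrow\min_{\eta\le t\le T}\|M(t)\|\,.
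\]
The right side decreases to $\hat L$ as the interval expands. Use \eqref{eq:obmsmall} and \eqref{eq:obmlarge}, and let $n\to\infty$, then $T\to\infty$, then $\eta\to0$. This gives $\limsup_n\Pr(N\hat L_n\le x)\le\Pr(\hat L\le x)$ and $\liminf_n\Pr(N\hat L_n<x)\ge\Pr(\hat L<x)$ for every $x>0$. Hence $N\hat L_n\Rightarrow\hat L$.

The same two bounds with $T=\eta$ give $\Pr(\hat L<x)\le C\eta^3+C_\eta x^{1/4}$ whenever $x\le c_0/(4\eta)$. Letting $x\to0$ and then $\eta\to0$ shows that $\Pr(\hat L=0)=0$. Finally, $N\hat L_n\le N\|\hat\Sigma(\lceil N\rceil)-\Sigma\|=O_*(1)$, so the second moments converge to a finite limit. \qed

\end{appendix}

\setstretch{1}
\begin{thebibliography}{}

\bibitem[Anderson et~al., 1998]{anderson1998}
Anderson, N.~H., Hall, P., and Titterington, D.~M. (1998).
Edgeworth expansions in very-high-dimensional problems.
{\em Journal of Statistical Planning and Inference}, 70:1--18.

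\bibitem[Andrews, 1991]{andrews1991}
Andrews, D.~W.~K. (1991).
Heteroskedasticity and autocorrelation consistent covariance matrix estimation.
{\em Econometrica}, 59:817--858.

\bibitem[Bobkov and Chistyakov, 2014]{bobkov2014}
Bobkov, S.~G. and Chistyakov, G.~P. (2014).
Bounds on the maximum of the density for sums of independent random variables.
{\em Journal of Mathematical Sciences}, 199:100--106.

\bibitem[Bradley, 2005]{bradley2005}
Bradley, R.~C. (2005).
Basic properties of strong mixing conditions. A survey and some open questions.
{\em Probability Surveys}, 2:107--144.

\bibitem[Damerdji, 1995]{damerdji1995}
Damerdji, H. (1995).
Mean-square consistency of the variance estimator in steady-state simulation output analysis.
{\em Operations Research}, 43:282--291.

\bibitem[Devroye, 1989]{devroye1989}
Devroye, L. (1989).
The double kernel method in density estimation.
{\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 25:533--580.

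\bibitem[Doukhan, 1994]{doukhan1994}
Doukhan, P. (1994).
{\em Mixing: Properties and Examples}. Springer, New York.

\bibitem[Fang and Koike, 2021]{fang2021}
Fang, X. and Koike, Y. (2021).
High-dimensional central limit theorems by Stein's method.
{\em The Annals of Applied Probability}, 31:1660--1686.

\bibitem[Flegal and Jones, 2010]{flegal2010}
Flegal, J.~M. and Jones, G.~L. (2010).
Batch means and spectral variance estimators in Markov chain Monte Carlo.
{\em The Annals of Statistics}, 38:1034--1070.

\bibitem[Flegal and Kurtz-Garcia, 2024]{flegal2024}
Flegal, J.~M. and Kurtz-Garcia, R.~P. (2024).
Implementing MCMC: Multivariate estimation with confidence.
arXiv:2408.15396.

\bibitem[G\'al, 1949]{gal1949}
G\'al, I.~S. (1949).
A theorem concerning Diophantine approximations.
{\em Nieuw Archief voor Wiskunde}, 23:13--38.

\bibitem[Gebelein, 1941]{gebelein1941}
Gebelein, H. (1941).
Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung.
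{\em Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 21:364--379.

\bibitem[G\"otze, 1991]{gotze1991}
G\"otze, F. (1991).
On the rate of convergence in the multivariate CLT.
{\em The Annals of Probability}, 19:724--739.

\bibitem[Hall and Marron, 1987]{hall1987}
Hall, P. and Marron, J.~S. (1987).
Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation.
{\em Probability Theory and Related Fields}, 74:567--581.

\bibitem[Hazelton, 1998]{hazelton1998}
Hazelton, M.~L. (1998).
Bias annihilating bandwidths for kernel density estimation at a point.
{\em Statistics \& Probability Letters}, 38:305--309.

\bibitem[Lindqvist and Seip, 1998]{lindqvist1998}
Lindqvist, P. and Seip, K. (1998).
Note on some greatest common divisor matrices.
{\em Acta Arithmetica}, 84:149--154.

\bibitem[Liu and Flegal, 2018]{liu2018}
Liu, Y. and Flegal, J.~M. (2018).
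Weighted batch means estimators in Markov chain Monte Carlo.
{\em Electronic Journal of Statistics}, 12:3397--3442.

\bibitem[Liu et~al., 2022]{liu2022}
Liu, Y., Vats, D., and Flegal, J.~M. (2022).
Batch size selection for variance estimators in MCMC.
{\em Methodology and Computing in Applied Probability}, 24:65--93. arXiv:1804.05975.

\bibitem[Meketon and Schmeiser, 1984]{meketon1984}
Meketon, M.~S. and Schmeiser, B. (1984).
Overlapping batch means: Something for nothing?
In {\em Proceedings of the 1984 Winter Simulation Conference}, pages 227--230.

\bibitem[Mittal and Ylvisaker, 1975]{mittal1975}
Mittal, Y. and Ylvisaker, D. (1975).
Limit distributions for the maxima of stationary Gaussian processes.
{\em Stochastic Processes and their Applications}, 3:1--18.

\bibitem[Muirhead, 1982]{muirhead1982}
Muirhead, R.~J. (1982).
{\em Aspects of Multivariate Statistical Theory}. Wiley, New York.

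\bibitem[Nordman and Lahiri, 2014]{nordman2014}
Nordman, D.~J. and Lahiri, S.~N. (2014).
Convergence rates of empirical block length selectors for block bootstrap.
{\em Bernoulli}, 20:958--978.

\bibitem[Politis and Romano, 1995]{politis1995}
Politis, D.~N. and Romano, J.~P. (1995).
Bias-corrected nonparametric spectral estimation.
{\em Journal of Time Series Analysis}, 16:67--103.

\bibitem[Serfling, 1970]{serfling1970}
Serfling, R.~J. (1970).
Moment inequalities for the maximum cumulative sum.
{\em The Annals of Mathematical Statistics}, 41:1227--1234.

\bibitem[Song and Schmeiser, 1995]{song1995}
Song, W.~T. and Schmeiser, B.~W. (1995).
Optimal mean-squared-error batch sizes.
{\em Management Science}, 41:110--123.

\bibitem[Yeh and Schmeiser, 2001]{yeh2001}
Yeh, Y. and Schmeiser, B.~W. (2001).
On the MSE robustness of batching estimators.
In {\em Proceedings of the 2001 Winter Simulation Conference}.

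\end{thebibliography}
\end{document}
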